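# Universal Shifted Performance from Velocity LPV Designs via Equilibrium Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Parameter-Varying (LPV) controller designed for the velocity form of a nonlinear plant comes with an $\mathcal L_2$-gain bound $\gamma$. Koelewijn, Weiland and Tóth transfer this bound to all forced equilibria of the nonlinear loop, provided that a conjecture on dissipativity holds. In this paper, we realize the velocity controller differently and prove a bound without that conjecture. We assume a global LPV embedding with a compact scheduling set, exponential stability of the LPV loop under arbitrary scheduling, and measurement of the states that enter the scheduling map. Take any Lipschitz family of plant equilibria that is consistent with the measurements, and let $\gamma_0$ be the Lipschitz constant of its performance output. Our controller makes these equilibria globally exponentially stable and achieves any gain above $\sqrt{\gamma^2+\gamma_0^2}$ with respect to all of them at once. If the equilibrium output is affine in the disturbance, it achieves any gain above $\max\{\gamma,\gamma_0\}$. The control input may enter nonlinearly, and no quadratic storage function is required. We also show that no bound in terms of $\gamma$ alone exists. For prescribed equilibria, the term $\gamma_0^2$ is necessary in the worst case, up to a factor $4/\pi^2$.

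## I. Introduction

A loop that tracks set points and rejects loads operates around equilibria that are unknown at design time. Its guarantees should therefore hold for all of these equilibria together. This is the purpose of equilibrium-independent dissipativity [3], [4], which is called *Universal Shifted* (US) dissipativity in [1].

Building on velocity-based gain scheduling [5], [6], Koelewijn, Weiland and Tóth [1] proposed a convex design procedure for US performance. They embed the time-differentiated plant in an LPV model and synthesize an LPV controller with $\mathcal L_2$-gain $\gamma$. They then place this controller between a differentiator and an integrator. Their closed-loop theorem [1, Thm. 12] concludes a US gain bound $\gamma$ on an invariant region, but it rests on [1, Conj. 1], which states that velocity dissipativity implies US dissipativity. The case treated without the conjecture [1, Thm. 6] has a different constant and covers only inputs from a stable exosystem. The discrete-time sequel [2] also reports the general implication as unproved.

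Two other routes give rigorous bounds. The first integrates the linear controller along a path from a target trajectory to the current state. It was developed for state feedback by Manchester and Slotine [7], see also [9], and for output feedback in [8]. The target, including its disturbance, must be supplied to the controller, and the bound refers to that target. The second route is due to de Hillerin, Scorletti and Fromion [10], [11]. It obtains incremental guarantees by a dedicated LMI synthesis of a structured controller that measures the parameter-dependent signals.

It is also a familiar idea to move the operating point using a disturbance estimate [12] or a slow integrator [13]. The question addressed here is how much of a given velocity gain survives when a single controller has to serve all equilibria under arbitrary disturbances.

We consider the plants of [1], under three assumptions: the embedding is global with a compact scheduling set, the LPV loop is exponentially stable under arbitrary scheduling, and the states entering the scheduling map are measured. Our contributions are as follows.

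- **C1:** For every velocity design and every Lipschitz family of equilibria consistent with the measurements, we construct a controller with global exponential stability and any US gain bound above $\sqrt{\gamma^2+\gamma_0^2}$. Here $\gamma_0$ is the static gain of the family. For affine equilibrium outputs, the threshold drops to $\max\{\gamma,\gamma_0\}$ (Theorem 1).
- **C2:** We construct such families from the velocity design and one plant equilibrium. This gives a finite gain on every bounded set of constant disturbances. It also gives any gain above $\sqrt2\gamma$ globally, for scalar disturbances and for integral action that determines the equilibrium (Corollary 2).
- **C3:** We prove that the static term cannot be removed by any realization (Theorem 2). We also show that the realization of [1] can have infinite US gain where ours gets arbitrarily close to $\gamma$ (Section V-A).

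We neither prove nor use the conjecture of [1]. Compared with [1], the controller needs the map from constant disturbances to equilibria, which is computed offline. It does not need the value of the disturbance.

The path integration in our controller is taken from [7], [8]. The adaptation law is a projected gradient iteration of the kind used in online optimization [14]. The idea of enforcing many inequalities through one adaptively chosen inequality goes back to Blackwell [15].

Section II states the problem, and Section III studies families of equilibria. Section IV gives the controller, its guarantees and the lower bounds. Examples and conclusions follow in Sections V and VI. The proofs are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|v\|_T^2=\int_0^T|v|^2dt$. The space $\mathcal L_{2\rm e}$ consists of the signals with $\|v\|_T<\infty$ for all $T$. For $H\succ0$, we set $\langle a,b\rangle_H=a^\top Hb$ and $|a|_H^2=\langle a,a\rangle_H$. Vertical stacking is denoted by $\operatorname{col}$.

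## II. Problem Setting

### A. Nonlinear generalized plant

As in [1], consider

$$
\begin{aligned}
\dot x&=f(x,u)+B_{\rm w}w,\\
z&=h_{\rm z}(x,u)+D_{\rm zw}w,\\
y&=h_{\rm y}(x,u)+D_{\rm yw}w,
\end{aligned}\tag{1}
$$

with state $x$, control input $u$, generalized disturbance $w\in\mathbb R^{n_{\rm w}}$, performance output $z$ and measured output $y$. Let $F=\operatorname{col}(f,h_{\rm z},h_{\rm y})$ be continuously differentiable, and put $E=\operatorname{col}(B_{\rm w},D_{\rm zw},D_{\rm yw})$. The following assumption is in force throughout.

**Assumption 1 (Embedding).** The state is partitioned as $x=\operatorname{col}(q,r)$, where $q$ is measured and either part may be empty. There are a compact set $\mathcal P$, a locally Lipschitz map $\eta$ with values in $\mathcal P$, and a Lipschitz matrix function $\mathcal A$ on $\mathcal P$ such that

$$
\frac{\partial F}{\partial(x,u)}(x,u)=\mathcal A(\eta(q,u))\quad\text{for all }(x,u).\tag{2}
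$$

This is a global version of the embedding in [1]. The controller there reads $p=\eta(q,u)$, whereas ours reads $q$. Remark 1 explains why this difference is needed. The embedding forces the following structure.

**Lemma 1 (Plant structure).** There is a constant matrix $L=\operatorname{col}(L_{\rm x},L_{\rm z},L_{\rm y})$ such that

$$
F(x,u)=Lr+\varphi(q,u),\qquad\varphi=\operatorname{col}(\varphi_{\rm x},\varphi_{\rm z},\varphi_{\rm y}).\tag{3}
$$

*Proof.* See Appendix A.

As is usual in the presence of direct feedthrough, we subtract the known part of $y$ and work with

$$
\bar y=y-\varphi_{\rm y}(q,u)=L_{\rm y}r+D_{\rm yw}w.\tag{4}
$$

A *controller* is a time-invariant state-space system with input $(q,\bar y)$ and output $u$, for which the closed-loop solutions exist for all $t\ge0$.

### B. Velocity designs

The embedded velocity form and its LPV controller $K_{\rm v}$ are

$$
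\begin{aligned}
\operatorname{col}(\dot x_{\rm v},z_{\rm v},y_{\rm v})&=\mathcal A(p)\operatorname{col}(x_{\rm v},u_{\rm v})+Ew_{\rm v},\\
\dot x_{\rm k}&=A_{\rm k}(p)x_{\rm k}+B_{\rm k}(p)y_{\rm v},\\
u_{\rm v}&=C_{\rm k}(p)x_{\rm k}+D_{\rm k}(p)y_{\rm v}.
\end{aligned}\tag{5}
$$

We take the controller matrices to be Lipschitz on $\mathcal P$. We also require that $I-D_{\rm k}(p)D_{\rm yu}(p)$ is invertible on $\mathcal P$, where $D_{\rm yu}$ is the block of $\mathcal A$ from $u_{\rm v}$ to $y_{\rm v}$. With $\xi=\operatorname{col}(x_{\rm v},x_{\rm k})$, the loop then has the form

$$
\operatorname{col}(\dot\xi,z_{\rm v})=\mathcal G(p)\operatorname{col}(\xi,w_{\rm v}).\tag{6}
$$

**Definition 1 (Velocity design).** The controller $K_{\rm v}$ is a *velocity design of level $\gamma$* if both of the following hold.

1. System (6) is exponentially stable, uniformly over all piecewise constant $p(\cdot)$ with values in $\mathcal P$.
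2. For all such $p(\cdot)$, all $w_{\rm v}\in\mathcal L_{2\rm e}$ and all $T$, the solution with $\xi(0)=0$ satisfies $\|z_{\rm v}\|_T\le\gamma\|w_{\rm v}\|_T$.

LPV synthesis with strict LMIs and a constant Lyapunov matrix produces such designs. The definition itself prescribes no storage function. From now on, a velocity design of level $\gamma$ is fixed.

### C. Universal shifted performance

**Definition 2 (US gain, cf. [1]).** Suppose that a closed loop with state $\chi$ has an equilibrium with output $z_*(w_*)$ for each constant input $w_*$ in a set $\mathcal W$. It has the *US gain bound $\Gamma$ on $\mathcal W$* if there is a finite function $\zeta$ such that

$$
\|z-z_*(w_*)\|_T\le\Gamma\|w-w_*\|_T+\zeta(\chi(0),w_*)\tag{7}
$$

for all $w_*\in\mathcal W$, all $T\ge0$ and all solutions with $w\in\mathcal L_{2\rm e}$.

The values of $w$ are not restricted to $\mathcal W$. Each solution has to satisfy (7) for every $w_*\in\mathcal W$, so it is not enough to identify one "true" equilibrium.

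## III. Equilibrium Selections

### A. Hidden disturbances

Some constant disturbances leave no trace in the measurements. Define

$$
\mathcal N=\{(r_0,w_0)\mid L_{\rm x}r_0+B_{\rm w}w_0=0,\ \ L_{\rm y}r_0+D_{\rm yw}w_0=0\}.\tag{8}
$$

Let $\mathcal W_0$ be the subspace of all $w_0$ occurring in $\mathcal N$, and let $\Pi$ be the orthogonal projection onto $\mathcal W_0^\perp$.

**Lemma 2 (Frozen steady states).** For constant $p\in\mathcal P$ and constant $w_{\rm v}$, loop (5) has a unique steady state. Write it as $\operatorname{col}(x_{\rm v},u_{\rm v})=S_0(p)w_{\rm v}$ and $z_{\rm v}=Z_0(p)w_{\rm v}$. Then $S_0$ and $Z_0$ are Lipschitz, and $\|Z_0(p)\|\le\gamma$. If $p$ is a value of $\eta$ and $(r_0,w_0)\in\mathcal N$, then

$$
S_0(p)w_0=\operatorname{col}(0,r_0,0),\qquad Z_0(p)w_0=L_{\rm z}r_0+D_{\rm zw}w_0.\tag{9}
$$

In particular, $r_0$ is a linear function of $w_0$.

*Proof.* See Appendix A.

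### B. Selections and their static gain

In what follows, $\mathcal W$ is a nonempty closed convex set with $\mathcal W+\mathcal W_0=\mathcal W$. The main case is $\mathcal W=\mathbb R^{n_{\rm w}}$.

**Definition 3 (Selection).** A *selection* on $\mathcal W$ is a Lipschitz map $w\mapsto(x_*(w),u_*(w))$ that satisfies $f(x_*(w),u_*(w))+B_{\rm w}w=0$ and

$$
x_*(w+w_0)=x_*(w)+\operatorname{col}(0,r_0),\qquad u_*(w+w_0)=u_*(w)\tag{10}
$$

for all $(r_0,w_0)\in\mathcal N$. The corresponding values of $q,\bar y,z$ are denoted by $q_*,\bar y_*,z_*$. The Lipschitz constant $\gamma_0$ of $z_*$ is the *static gain* of the selection.

Condition (10) expresses consistency with the measurements: $q_*$, $u_*$ and $\bar y_*$ do not respond to hidden disturbances. Selections arise from any controller with regular equilibria.

**Proposition 1 (Necessity).** If a controller achieves the US gain bound $\Gamma$ on $\mathcal W$, then $z_*$ is $\Gamma$-Lipschitz. If, in addition, the closed-loop equilibrium is unique for each $w_*\in\mathcal W$ and $(x_*,u_*)$ is Lipschitz, then $(x_*,u_*)$ is a selection.

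*Proof.* See Appendix B.

### C. Construction from the velocity design

**Proposition 2 (Existence).** Let $(x^\circ,u^\circ,w^\circ)$ be an equilibrium of (1), and put $p^\circ=\eta(q^\circ,u^\circ)$.

(a) For every $R>0$, there is a selection on $\mathcal W_R=\{w\mid|\Pi(w-w^\circ)|\le R\}$. For this selection, the Lipschitz constant of $z_*(w)-Z_0(p^\circ)w$ is $O(R)$ as $R\to0$.

(b) If $\operatorname{rank}\Pi\le1$, there is a selection on $\mathbb R^{n_{\rm w}}$ with $\gamma_0\le\gamma$.

(c) The conclusion of (b) also holds under integral action, in the following sense. There is a subvector $y_1$ of $y$ that vanishes at $(x^\circ,u^\circ,w^\circ)$, the corresponding part of $y_{\rm v}$ vanishes in every frozen steady state, and for each $w$ the plant has at most one equilibrium with $y_1=0$.

*Proof.* See Appendix C.

## IV. Universal Shifted Controller Realization

### A. Realization procedure

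*Overview.* The controller keeps a slowly moving working equilibrium. It runs $K_{\rm v}$ along a path from that equilibrium to the measured values. The motion of the working equilibrium is chosen to account for the cross terms that appear when the loop is compared with any other equilibrium.

*1) Parameter step.* Fix a selection on $\mathcal W$. Call a matrix $Z$ *compatible* if

$$
Zw_0=L_{\rm z}r_0+D_{\rm zw}w_0\quad\text{for all }(r_0,w_0)\in\mathcal N.\tag{11}
$$

Such matrices exist by (9). Choose a compatible $Z$ and a number $g>\max\{\gamma,\|Z\|\}$, and set

$$
\rho(w)=z_*(w)-Zw,\qquad H=g^2I-Z^\top Z\succ0.
$$

By (10) and (11), $\rho$ is invariant under translations in $\mathcal W_0$. Let $\operatorname{pr}$ be the nearest-point projection onto $\mathcal W$ in the norm $|\cdot|_H$.

Next, choose matrices $\Lambda_{\rm x},\Lambda_{\rm y}$ with ranges in $\mathcal W_0^\perp$ such that, for all $(r,w)$,

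$$
\Pi\big[w-H^{-1}Z^\top(L_{\rm z}r+D_{\rm zw}w-Zw)\big]
=\Lambda_{\rm x}(L_{\rm x}r+B_{\rm w}w)+\Lambda_{\rm y}(L_{\rm y}r+D_{\rm yw}w).\tag{12}
$$

They exist because the left-hand side is linear in $(r,w)$, takes values in $\mathcal W_0^\perp$ and vanishes on $\mathcal N$.

*2) Path integration step.* The controller has the states $x_{\rm k}$ and $\theta\in\mathcal W_0^\perp$. Evaluate $q_*,u_*,\bar y_*$ at $\operatorname{pr}(\theta)$. For $\lambda\in[0,1]$, put $q_\lambda=q_*+\lambda(q-q_*)$ and $p_\lambda=\eta(q_\lambda,u_\lambda)$, where $u_\lambda$ solves

$$
\begin{aligned}
u_\lambda'&=C_{\rm k}(p_\lambda)x_{\rm k}+D_{\rm k}(p_\lambda)\nu_\lambda,\qquad u_0=u_*,\\
\nu_\lambda&=\bar y-\bar y_*+\frac{\partial\varphi_{\rm y}}{\partial(q,u)}(q_\lambda,u_\lambda)\operatorname{col}(q-q_*,u_\lambda').
\end{aligned}\tag{13}
$$

The prime denotes $d/d\lambda$. Since (5) is well posed, (13) can be solved for $u_\lambda'$. Set

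$$
u=u_\lambda\big|_{\lambda=1},\qquad
\dot x_{\rm k}=\int_0^1\big(A_{\rm k}(p_\lambda)x_{\rm k}+B_{\rm k}(p_\lambda)\nu_\lambda\big)\,d\lambda.\tag{14}
$$

*3) Adaptation step.* For a rate $\varepsilon>0$, set

$$
\begin{aligned}
\dot\theta&=\varepsilon(\sigma-\theta),\\
\sigma&=\Lambda_{\rm y}\bar y-\Lambda_{\rm x}\varphi_{\rm x}(q,u)-\Pi H^{-1}Z^\top\big(\varphi_{\rm z}(q,u)-\rho(\operatorname{pr}(\theta))\big).
\end{aligned}\tag{15}
$$

The controller (13)–(15) has $\operatorname{rank}\Pi$ more states than $K_{\rm v}$. It uses neither $w_*$ nor the time derivative of any measurement.

### B. Closed-loop stability and performance

Let $\chi=\operatorname{col}(x,x_{\rm k},\theta)$ and $\chi_*=\operatorname{col}(x_*(w_*),0,\Pi w_*)$.

**Theorem 1 (Closed-loop stability and US gain).** Let Assumption 1 hold, let $K_{\rm v}$ be a velocity design of level $\gamma$, and take a selection on $\mathcal W$ with static gain $\gamma_0$. Suppose that either

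(i) $\Gamma>\sqrt{\gamma^2+\gamma_0^2}$, or

(ii) $\Gamma>\max\{\gamma,\|Z\|\}+\delta$, where $Z$ is compatible and $z_*(w)-Zw$ is $\delta$-Lipschitz.

Then the parameters in Step 1 can be chosen so that, for all sufficiently small $\varepsilon>0$, the loop (1), (13)–(15) has the following properties.

1. For every initial state and every $w\in\mathcal L_{2\rm e}$, solutions exist on $[0,\infty)$. They are unique if $w$ is locally bounded.
2. For each $w_*\in\mathcal W$ and $w\equiv w_*$, the point $\chi_*$ is a globally exponentially stable equilibrium.
3. For each $w_*\in\mathcal W$, every solution satisfies
$$
\|z-z_*(w_*)\|_T\le\Gamma\|w-w_*\|_T+c_\varepsilon|\chi(0)-\chi_*|\quad\text{for all }T\ge0.\tag{16}
$$

The constant $c_\varepsilon$ and the constants of exponential stability do not depend on $w_*$.

*Proof.* See Appendices D and E.

The next result bounds the best achievable gain in terms of a purely static problem.

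**Corollary 1 (Achievable gain).** Let $\gamma_{\rm s}$ be the infimum of the static gains of all selections on $\mathcal W$. Let $\Gamma_{\rm opt}$ be the infimum of the US gain bounds on $\mathcal W$ over all controllers with unique equilibria and Lipschitz $(x_*,u_*)$. With $\inf\emptyset=\infty$,

$$
\gamma_{\rm s}\le\Gamma_{\rm opt}\le\sqrt{\gamma^2+\gamma_{\rm s}^2}.\tag{17}
$$

*Proof.* Combine Proposition 1 with Theorem 1(i). ∎

**Corollary 2 (Explicit bounds).** If (1) has an equilibrium, the conclusions of Theorem 1 hold in the following cases.

(a) On every $\mathcal W_R$, with a finite $\Gamma$ that can be taken as $\gamma+O(R)$ for $R\to0$.

(b) On $\mathbb R^{n_{\rm w}}$, with any $\Gamma>\sqrt2\gamma$, under the conditions of Proposition 2(b) or 2(c).

(c) With any $\Gamma>\max\{\gamma,\gamma_0\}$, for a selection whose output $z_*$ is affine. In particular, any $\Gamma>\gamma$ is achieved for a selection with $z_*\equiv0$.

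*Proof.* For (a), use Proposition 2(a) and Theorem 1(ii) with $Z=Z_0(p^\circ)$. For (b), use Theorem 1(i). For (c), let $Z$ be the linear part of $z_*$, extended by zero on the orthogonal complement of $\operatorname{span}(\mathcal W-\mathcal W)$. This matrix is compatible by (10), and it gives $\|Z\|=\gamma_0$ and $\delta=0$. ∎

**Remark 1 (Measurement of $q$).** Theorem 1 fails if only $y$ and $p$ can be read. Consider

$$
\dot q=-q+w,\qquad y=\operatorname{col}(\cos q,\sin q),\qquad z=N(q-u),
$$

with $N>0$ and $p=\operatorname{col}(-\sin q,\cos q)$ on the unit circle. Then $u_{\rm v}=p^\top y_{\rm v}$ has level $0$, and $q_*=u_*=w$ is a selection with $\gamma_0=0$. For a feedback that reads only $(y,p)$, adding $2\pi$ to $q$ and $w$ turns any closed-loop equilibrium into another one, with $z$ increased by $2\pi N$. Hence (7) forces $\Gamma\ge N$.

**Remark 2 (Regional embeddings).** The proof of (16) uses (2) only along the paths $(q_\lambda,u_\lambda)$. Suppose that (2) holds for all $r$ but only for $(q,u)$ in a connected open set. Then Lemma 1 holds on that set, and (16) holds up to every time $T$ until which these paths remain in it.

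### C. Limits of performance

**Theorem 2 (Lower bounds).**

(a) There is a constant $\bar\gamma$ with the following property. For every integer $N\ge2$, there is a plant satisfying Assumption 1, with $n_{\rm w}=2$ and a velocity design of level $\bar\gamma$, for which every controller with a US gain bound $\Gamma$ on $\mathbb R^2$ has $\Gamma\ge(N-1)/4$.

(b) For all $\gamma,\gamma_0>0$, there are a plant satisfying Assumption 1, a velocity design of level $\gamma$, and a selection on $\mathbb R^{n_{\rm w}}$ with static gain $\gamma_0$, such that every controller achieving (7) for this selection has

$$
\Gamma^2\ge\gamma^2+\frac4{\pi^2}\,\gamma_0^2.
$$

In both cases, $\mathcal P$ is convex.

*Proof.* See Appendix F.

By (a), no realization procedure can guarantee the level $\gamma$, or any function of $\gamma$, on the whole plant class. In particular, the rank condition in Proposition 2(b) cannot be relaxed to rank two. By (b), the bound of Corollary 2(c) does not extend to all selections.

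## V. Examples

### A. Drift of the differentiator–integrator realization

Let $\psi(q)=\sqrt{1+q^2}$ and consider

$$
\dot q=-q+w,\qquad y=q,\qquad z=\psi(q)-u,\qquad p=\psi'(q)\in[-1,1].
$$

Take $\dot x_{\rm k}=-x_{\rm k}+y_{\rm v}$ and $u_{\rm v}=p\,x_{\rm k}$. Then $z_{\rm v}=p(q_{\rm v}-x_{\rm k})$, and the transfer function from $w_{\rm v}$ to $q_{\rm v}-x_{\rm k}$ is $s/(s+1)^2$. This is a velocity design of level $1/2$.

Up to the sign of one state, the realization of [1, Thm. 11] is

$$
\dot m=q-m,\qquad\dot u=\psi'(q)(q-m).
$$

It satisfies

$$
\frac d{dt}\big(u-\psi(m)\big)=\big(\psi'(q)-\psi'(m)\big)(q-m),
$$

which is positive whenever $q\ne m$.

Start from $q=m=0$ and $u=1$. The input $w\equiv0$ gives $z\equiv0$. Every nonzero smooth input of compact support gives $q,m\to0$ and $q\not\equiv m$, so $z$ tends to a strictly negative limit. Hence no value $z_*(0)$ and no finite $\Gamma$ satisfy (7).

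The integrator gives this loop a continuum of equilibria for each $w_*$, so the loop also violates the uniqueness assumption of [1]. It was remarked in [9] that velocity-based scheduling can settle on unintended responses.

For our realization, take the selection $q_*=w$, $u_*=\psi(w)$, and $Z=0$. Then (13)–(15) become

$$
\dot\theta=\varepsilon(q-\theta),\qquad
\dot x_{\rm k}=-x_{\rm k}+q-\theta,\qquad
u=\psi(\theta)+x_{\rm k}\int_0^1\psi'\big(\theta+\lambda(q-\theta)\big)\,d\lambda.
$$

Since $z_*\equiv0$, every US gain bound above $1/2$ is achieved for small $\varepsilon$.

### B. Unbalanced disk

Take the parameter values and weights of the unbalanced disk in [1], connected as

$$
\ddot q=\tfrac{Mgl}{J}\sin q-\tfrac1\tau\dot q+\tfrac{K_m}\tau(u+0.5w_2),\qquad e=w_1-q-0.1w_3.
$$

Here $g$ is the gravitational acceleration. The outputs are $y=\operatorname{col}(e,w_1)$ and $z=\operatorname{col}(W_{\rm s}e,W_{\rm u}u)$. Both weights are stable, and $W_{\rm u}(0)=0.01$. Assumption 1 holds with $p=\cos q$, and $\mathcal W_0=\{0\}$.

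The equilibria with $e=0$ form the selection

$$
q_*=w_1-0.1w_3,\qquad u_*=-\tfrac{Mgl\tau}{JK_m}\sin q_*-0.5w_2,\qquad z_*=\operatorname{col}(0,\,0.01u_*).
$$

Since $Mgl\tau/(JK_m)<4.63$, its static gain satisfies

$$
\gamma_0\le0.01\sqrt{1.01\cdot4.63^2+0.25}<0.047.
$$

For a velocity design of level $0.56$, the value reported in [1], Theorem 1 therefore gives the US gain bound $0.562$ on all of $\mathbb R^3$.

## VI. Conclusions

Under a global embedding with measured scheduling states, any exponentially stable velocity design can be combined with any selection of equilibria. The resulting loop is globally exponentially stable at each selected equilibrium, and its squared US gain exceeds $\gamma^2$ by at most $\gamma_0^2$ plus an arbitrarily small amount. Such a static term is unavoidable in general.

We have not determined the best coefficient of $\gamma_0^2$, which lies between $4/\pi^2$ and $1$. Approaching the gain threshold may also require slow adaptation, and we have not optimized the resulting transients.

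## Appendix: Proofs

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* By (2), the Jacobian of $F$ does not depend on $r$. For fixed $r$, the difference $F(q,r,u)-F(q,0,u)$ therefore has zero derivative in $(q,u)$, so it is a function of $r$ alone. This function has a constant Jacobian and vanishes at $r=0$. It thus equals $Lr$, and (3) holds with $\varphi(q,u)=F(q,0,u)$. ∎

*Lemma 2.* For constant $p$, the state matrix of (6) is Hurwitz, so the steady state is unique. The inverse of an invertible Lipschitz matrix function on a compact set is Lipschitz. Hence $S_0$ and $Z_0$ are Lipschitz. Applying Definition 1 to a constant input and letting $T\to\infty$ gives $\|Z_0(p)\|\le\gamma$.

If $p$ is a value of $\eta$, the columns of $\mathcal A(p)$ that belong to $r$ form the matrix $L$. By (8), the values $x_{\rm v}=\operatorname{col}(0,r_0)$, $x_{\rm k}=0$, $u_{\rm v}=0$, $y_{\rm v}=0$ are then a steady state for $w_{\rm v}=w_0$. Uniqueness gives (9). ∎

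### B. Proof of Proposition 1

Apply (7) to the equilibrium solution belonging to another input $w_*'\in\mathcal W$. Dividing by $\sqrt T$ and letting $T\to\infty$ gives

$$
|z_*(w_*')-z_*(w_*)|\le\Gamma|w_*'-w_*|.
$$

Adding $(r_0,w_0)\in\mathcal N$ to $(r,w)$, with $u$ and the controller state fixed, changes none of $\dot x$, $q$ and $\bar y$. It therefore maps closed-loop equilibria to closed-loop equilibria. Uniqueness gives (10). ∎

### C. Proof of Proposition 2

Given a segment $w(\lambda)$ and a plant equilibrium for $w(0)$, define the *lift* of the segment by

$$
\operatorname{col}(x,u)'=S_0(\eta(q,u))\,w'.
$$

The right-hand side is bounded and locally Lipschitz, so the lift exists and is unique. By (2) and the steady-state equations, $f+B_{\rm w}w$ remains zero along the lift, and $z'=Z_0(\eta(q,u))w'$.

Define $(x_*,u_*)(w^\circ+v)$ as the endpoint of the lift of $w^\circ+\lambda v$, $\lambda\in[0,1]$, starting from $(x^\circ,u^\circ)$. By (9), replacing $v$ by $v+w_0$ adds $\lambda r_0$ to $r$ and leaves $(q,u)$ unchanged. Thus (10) holds, and it suffices to prove the Lipschitz estimates for $v\in\mathcal W_0^\perp$.

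(a) Let $s=\max_{\mathcal P}\|S_0\|$. For $|v|\le R$, the pair $(q,u)$ stays within distance $sR$ of $(q^\circ,u^\circ)$. Let $\ell$ be a Lipschitz constant of $S_0\circ\eta$ and $Z_0\circ\eta$ on this ball. By Gronwall's inequality, the lifts for $v$ and $\tilde v$ differ by at most $se^{\ell R}|v-\tilde v|$. Hence we have a selection. Moreover, with $p_\lambda$ the value of $\eta$ along the lift,

$$
z_*(w^\circ+v)-z_*(w^\circ)-Z_0(p^\circ)v=\int_0^1\big(Z_0(p_\lambda)-Z_0(p^\circ)\big)v\,d\lambda.
$$

The Lipschitz constant of the right-hand side is at most $\ell sR(1+e^{\ell R})$. This is $O(R)$, since one value of $\ell$ serves for all $R\le1$.

(b) The case $\Pi=0$ follows from (9). Otherwise, let $v_1$ span $\mathcal W_0^\perp$. Then $t\mapsto(x_*,u_*)(w^\circ+tv_1)$ is an integral curve of the vector field $S_0(\eta(q,u))v_1$. Together with (9), this shows that the Jacobians of $(x_*,u_*)$ and $z_*$ are $S_0(\eta(q_*,u_*))$ and $Z_0(\eta(q_*,u_*))$. Their norms are at most $s$ and $\gamma$.

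(c) Lifts preserve $y_1$. By uniqueness, the lift of any segment that starts at a selected equilibrium also ends at one. Along lifts, $|\operatorname{col}(x,u)'|\le s|w'|$ and $|z'|\le\gamma|w'|$, which gives both Lipschitz bounds. ∎

### D. An averaging lemma

The following lemma uses the standard chattering argument for differential inclusions, cf. [17].

**Lemma 3 (Averaged loop).** Let $\bar{\mathcal G}(t)$ be measurable with values in the convex hull of $\mathcal G(\mathcal P)$. Suppose that $d,e_{\rm w}\in\mathcal L_{2\rm e}$ and

$$
\operatorname{col}(\dot\xi-d,e_{\rm z})=\bar{\mathcal G}(t)\operatorname{col}(\xi,e_{\rm w}).
$$

Then, for a constant $c$ that depends only on the velocity design,

$$
\begin{aligned}
\|e_{\rm z}\|_T&\le\gamma\|e_{\rm w}\|_T+c\big(\|d\|_T+|\xi(0)|\big),\\
\|\xi\|_T+|\xi(T)|&\le c\big(\|e_{\rm w}\|_T+\|d\|_T+|\xi(0)|\big).
\end{aligned}\tag{18}
$$

*Proof.* Split $[0,T]$ into $j$ equal intervals. The mean of $\bar{\mathcal G}$ on each interval is a finite convex combination of elements of the compact set $\mathcal G(\mathcal P)$. Subdividing accordingly gives a piecewise constant $p_j$ such that $\mathcal G(p_j)$ has the same means. These functions are uniformly bounded, so $\mathcal G(p_j)\to\bar{\mathcal G}$ weakly-$*$ in $\mathcal L_\infty$.

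Fix an initial time, an initial state and an input, and let $d=0$. The solutions for $p_j$ are uniformly bounded and equicontinuous. Each uniform limit point solves the integral equation for $\bar{\mathcal G}$, which has a unique solution. Hence the states converge uniformly, and the outputs converge weakly in $\mathcal L_2$.

The exponential bound on the transition matrix therefore passes to the limit. So does the gain bound $\gamma$ for zero initial state, by weak lower semicontinuity of the norm. Superposition and Young's convolution inequality now give (18). ∎

### E. Proof of Theorem 1

Fix any compatible $Z$ and any $g>\max\{\gamma,\|Z\|\}$. Let $\rho$ be $\delta$-Lipschitz, and put $\kappa=\|\Pi H^{-1}\Pi\|$. We first prove the conclusions for every

$$
\Gamma>g\sqrt{1+\kappa\delta^2},\tag{19}
$$

and choose $Z$ and $g$ in Step 7.

Take $\varepsilon\le1$. The letter $c$ denotes constants that are independent of $\varepsilon$, $T$, $w_*$ and the solution. Constants denoted by $c_\varepsilon$ may also depend on $\varepsilon$. We will use that $\operatorname{pr}(v+w_0)=\operatorname{pr}(v)+w_0$ for $w_0\in\mathcal W_0$.

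*Step 1: Pointwise identities.* When (13) is solved for $u_\lambda'$, its right-hand side is locally Lipschitz and bounded by $c(|x_{\rm k}|+|q-q_*|+|\bar y-\bar y_*|)$. Thus $u_\lambda$ exists uniquely on $[0,1]$, and the closed-loop vector field is locally Lipschitz in $(\chi,w)$.

Fix values of $\chi$ and $w$, and take any $\omega\in\operatorname{pr}(\theta)+\mathcal W_0$. The maps $q_*,u_*,\bar y_*,\rho$ have the same values at $\omega$ as at $\operatorname{pr}(\theta)$. Define

$$
e=x-x_*(\omega),\qquad\xi=\operatorname{col}(e,x_{\rm k}),\qquad e_{\rm w}=w-\omega,\qquad e_{\rm z}=z-z_*(\omega).
$$

Consider the curve

$$
\lambda\mapsto F\big(x_*(\omega)+\lambda e,u_\lambda\big)+E(\omega+\lambda e_{\rm w}).
$$

Its first two components run from $(0,z_*(\omega))$ to $(\dot x,z)$. Its derivative is $\mathcal A(p_\lambda)\operatorname{col}(e,u_\lambda')+Ee_{\rm w}$. By (3) and (4), the third component of this derivative is $\nu_\lambda$.

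Hence, for each $\lambda$, the values $x_{\rm v}=e$, $w_{\rm v}=e_{\rm w}$, $u_{\rm v}=u_\lambda'$ and $y_{\rm v}=\nu_\lambda$ satisfy the algebraic equations of (5) at $p=p_\lambda$. Integrating over $\lambda$ and using (14) gives

$$
\operatorname{col}(\dot x,\dot x_{\rm k},e_{\rm z})=\bar{\mathcal G}\operatorname{col}(\xi,e_{\rm w}),\qquad\bar{\mathcal G}=\int_0^1\mathcal G(p_\lambda)\,d\lambda.\tag{20}
$$

Next, define

$$
b=H^{-1}(g^2e_{\rm w}-Z^\top e_{\rm z}),\qquad
\hat\sigma=w-H^{-1}Z^\top\big(z-Zw-\rho(\operatorname{pr}(\theta))\big)-\Lambda_{\rm x}\dot x.
$$

The vector $\hat\sigma$ does not depend on the choice of $\omega$. We have

$$
\Pi\hat\sigma=\sigma,\qquad\hat\sigma=\omega+b-\Lambda_{\rm x}\dot x.\tag{21}
$$

The first identity follows by inserting (3) and (12). The second follows from $e_{\rm z}=(z-Zw-\rho(\omega))+Ze_{\rm w}$. Moreover, (20) gives

$$
|\dot x|+|\dot x_{\rm k}|+|b|\le c\big(|\xi|+|e_{\rm w}|\big).\tag{22}
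$$

*Step 2: Existence of solutions.* Fix $w_*\in\mathcal W$. In Step 1, choose $\omega=\operatorname{pr}(\theta+(I-\Pi)w_*)$. Since $\operatorname{pr}$ and $x_*$ are Lipschitz,

$$
|\omega-w_*|+|\xi|\le c|\chi-\chi_*|.\tag{23}
$$

Together with (21) and (22), this yields

$$
|\dot\chi|\le c\big(|\chi-\chi_*|+|w-w_*|\big).\tag{24}
$$

Carathéodory's existence theorem and Gronwall's inequality give property 1. Inequality (24) also shows that $\chi_*$ is an equilibrium for $w\equiv w_*$. At this equilibrium, $u=u_*(w_*)$ by (13).

*Step 3: The moving equilibrium.* Along a solution, define the auxiliary signal $\hat\theta$ by

$$
\dot{\hat\theta}=\varepsilon(\hat\sigma-\hat\theta),\qquad\hat\theta(0)=\theta(0)+(I-\Pi)w_*.
$$

By (21), $\Pi\hat\theta=\theta$. From now on, we apply Step 1 with $\omega(t)=\operatorname{pr}(\hat\theta(t))$, which lies in $\operatorname{pr}(\theta(t))+\mathcal W_0$. This signal is locally absolutely continuous, and (23) holds at $t=0$. With $n=\hat\theta-\omega$,

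$$
\dot{\hat\theta}=\varepsilon(b-\Lambda_{\rm x}\dot x-n).\tag{25}
$$

For almost every $t$, as $h\downarrow0$,

$$
\hat\theta(t+h)=\omega+(1-\varepsilon h)n+\varepsilon h(b-\Lambda_{\rm x}\dot x)+o(h).
$$

The point $\omega+(1-\varepsilon h)n$ projects to $\omega$, and $\operatorname{pr}$ is nonexpansive in $|\cdot|_H$. Hence $|\dot\omega|_H\le\varepsilon|b-\Lambda_{\rm x}\dot x|_H$. Put $a=\frac d{dt}x_*(\omega)$. Since $x_*$ is Lipschitz, (22) gives

$$
|\dot\omega|+|a|\le c\varepsilon\big(|\xi|+|e_{\rm w}|\big)\quad\text{almost everywhere}.\tag{26}
$$

By (20), Lemma 3 applies with $d=-\operatorname{col}(a,0)$. For small $\varepsilon$, the term $c\varepsilon\|\xi\|_T$ from (26) can be absorbed in the second inequality of (18). We obtain

$$
\begin{aligned}
\|\xi\|_T+|\xi(T)|&\le c\big(\|e_{\rm w}\|_T+|\xi(0)|\big),\\
\|e_{\rm z}\|_T^2&\le(\gamma^2+c\varepsilon)\|e_{\rm w}\|_T^2+c_\varepsilon|\xi(0)|^2.
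\end{aligned}\tag{27}
$$

The second line also uses $(s+t)^2\le(1+\varepsilon)s^2+(1+\varepsilon^{-1})t^2$.

*Step 4: Comparison with $w_*$.* Put $\tilde\omega=\omega-w_*$ and $\tilde z=e_{\rm z}+Z\tilde\omega$. Since $w-w_*=e_{\rm w}+\tilde\omega$, expanding the squares gives

$$
g^2|w-w_*|^2-|\tilde z|^2=g^2|e_{\rm w}|^2-|e_{\rm z}|^2+|\tilde\omega|_H^2+2\langle\tilde\omega,b\rangle_H.\tag{28}
$$

To control the last term, define

$$
U(v)=|v-w_*|_H^2-|v-\operatorname{pr}(v)|_H^2,\qquad
V=\varepsilon^{-1}U(\hat\theta)+2\langle\tilde\omega,\Lambda_{\rm x}e\rangle_H.
$$

As $\mathcal W$ is closed and convex, $U$ is continuously differentiable with gradient $2H(\operatorname{pr}(v)-w_*)$. The projection inequality gives $\langle\tilde\omega,n\rangle_H\ge0$. Hence

$$
U(\hat\theta)=|\tilde\omega|_H^2+2\langle\tilde\omega,n\rangle_H\ge|\tilde\omega|_H^2.
$$

Completing the square at time $T$, and using (23) at time $0$, we find

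$$
V(T)\ge-c\varepsilon|\xi(T)|^2,\qquad V(0)\le c_\varepsilon|\chi(0)-\chi_*|^2.\tag{29}
$$

Differentiate $V$ using (25) and $\dot e=\dot x-a$. The terms containing $\dot x$ cancel, which leaves

$$
\dot V=2\langle\tilde\omega,b\rangle_H-2\langle\tilde\omega,n\rangle_H+2\langle\dot\omega,\Lambda_{\rm x}e\rangle_H-2\langle\tilde\omega,\Lambda_{\rm x}a\rangle_H.
$$

By (26) and the projection inequality,

$$
\dot V\le2\langle\tilde\omega,b\rangle_H+c\varepsilon\big(|\tilde\omega|_H^2+|\xi|^2+|e_{\rm w}|^2\big).
$$

Insert this into (28), integrate over $[0,T]$, and use (27) and (29). The result is

$$
\begin{aligned}
\|\tilde z\|_T^2+(1-c\varepsilon)\|H^{1/2}\tilde\omega\|_T^2&+(g^2-\gamma^2-c\varepsilon)\|e_{\rm w}\|_T^2\\
&\le g^2\|w-w_*\|_T^2+c_\varepsilon|\chi(0)-\chi_*|^2.
\end{aligned}\tag{30}
$$

For small $\varepsilon$, all coefficients on the left are positive.

*Step 5: The gain bound.* We have $z-z_*(w_*)=\tilde z+\rho(\omega)-\rho(w_*)$. By the invariance of $\rho$, $\rho(\omega)=\rho(w_*+\Pi\tilde\omega)$. Therefore

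$$
|\rho(\omega)-\rho(w_*)|\le\delta|\Pi\tilde\omega|\le\delta\sqrt\kappa\,|\tilde\omega|_H.
$$

The triangle and Cauchy–Schwarz inequalities, together with (30), give

$$
\|z-z_*(w_*)\|_T^2\le\Big(1+\frac{\kappa\delta^2}{1-c\varepsilon}\Big)\Big(g^2\|w-w_*\|_T^2+c_\varepsilon|\chi(0)-\chi_*|^2\Big).
$$

By (19), this implies (16) for all small $\varepsilon$.

*Step 6: Exponential stability.* Let $w\equiv w_*$ and $\tilde\chi=\chi-\chi_*$. By (30) and (27), the norms $\|\tilde\omega\|_T$, $\|e_{\rm w}\|_T$ and $\|\xi\|_T$ are at most $c_\varepsilon|\tilde\chi(0)|$. The same then holds for $\|x-x_*(w_*)\|_T$.

By (15) and (21), $\theta-\Pi w_*$ is the state of a stable first-order filter driven by $\Pi(\tilde\omega+b-\Lambda_{\rm x}\dot x)$. By (22), it obeys the same bound. Time invariance thus yields

$$
\int_s^\infty|\tilde\chi|^2dt\le c_\varepsilon|\tilde\chi(s)|^2\quad\text{for all }s\ge0.
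$$

By (24), $\frac d{dt}|\tilde\chi|^2\le c|\tilde\chi|^2$. Hence $|\tilde\chi(t)|^2\le c_\varepsilon|\tilde\chi(s)|^2$ for $s\le t$. Integrating this inequality over $s\in[0,t]$ gives

$$
t|\tilde\chi(t)|^2\le c_\varepsilon|\tilde\chi(0)|^2.
$$

So $|\tilde\chi|$ has bounded overshoot and is halved after a fixed time. This proves property 2, with constants independent of $w_*$.

*Step 7: Choice of parameters.* In case (i), take $Z=Z_0(p)(I-\Pi)$ for any value $p$ of $\eta$. By Lemma 2, $Z$ is compatible and $\|Z\|\le\gamma$. Since $Z\Pi=0$, we have $H\Pi=g^2\Pi$ and hence $\kappa\le g^{-2}$. For $w,w'\in\mathcal W$,

$$
\rho(w')-\rho(w)=z_*\big(w+\Pi(w'-w)\big)-z_*(w),
$$

so we may take $\delta=\gamma_0$. The right-hand side of (19) is then at most $\sqrt{g^2+\gamma_0^2}$, which is below $\Gamma$ for $g$ close to $\gamma$.

In case (ii), choose $m>\max\{\gamma,\|Z\|\}$ and $\delta'>\delta$ with $m+\delta'<\Gamma$. Put $g^2=m^2+m\delta'$. Then $\kappa\le1/(m\delta')$, and

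$$
g^2(1+\kappa\delta^2)\le(m^2+m\delta')(1+\delta'/m)=(m+\delta')^2<\Gamma^2.\qquad∎
$$

### F. Proof of Theorem 2

We identify $\mathbb C$ with $\mathbb R^2$.

(a) The construction uses spirals of the kind introduced by Nash [16]. Fix a smooth real function $\beta$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\beta(t-j)^2=1$. Put $c_\beta=\max_t\sum_j\beta'(t-j)^2$. For $u\in\mathbb R^3$, define $\psi=(\psi_j)_{|j|\le N}$ by

$$
\psi_j(u)=N^{-1}\beta(N\sin u_1-j)\,e^{iN(Nu_3-ju_2)}.
$$

Consider the static plant

$$
y=w\in\mathbb R^2,\qquad z=\operatorname{col}\big(N(w_1-u_1),\ N(w_2-u_2),\ u_3,\ \psi(u)\big).
$$

Write $t_j=N\sin u_1-j$ and $\alpha=du_3-\sin u_1\,du_2$. Differentiation gives

$$
|d\psi|^2=\sum_j\beta'(t_j)^2\cos^2u_1\,du_1^2+\sum_j\beta(t_j)^2\,(N\alpha+t_j\,du_2)^2.\tag{31}
$$

Only terms with $|t_j|<1$ contribute.

Consider the derivatives of $\psi$ in the directions $(1,0,0)$, $(0,1,\sin u_1)$ and $(0,0,1)$. By (31), their norms are at most $\sqrt{c_\beta}$, $1$ and $N$. Take these three derivatives and $\sin u_1$ as scheduling variables, ranging over the corresponding product of balls. The plant Jacobian is polynomial in them, so Assumption 1 holds.

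The static controller

$$
u_{\rm v}=\operatorname{col}(y_{{\rm v},1},\ y_{{\rm v},2},\ \sin u_1\,y_{{\rm v},2})
$$

gives $|z_{\rm v}|^2\le(c_\beta+2)|w_{\rm v}|^2$ on all of $\mathcal P$. Thus $\bar\gamma=\sqrt{c_\beta+2}$ is a valid level for every $N$.

Now suppose that a controller achieves $\Gamma\le N/2$, since otherwise there is nothing to prove. By Proposition 1, $z_*$ is $\Gamma$-Lipschitz. Hence $u_{*,3}$ is Lipschitz, and $w\mapsto(u_{*,1},u_{*,2})$ is the identity plus a $\tfrac12$-Lipschitz map. The latter map is therefore a bijection of $\mathbb R^2$ with a $2$-Lipschitz inverse.

The preimage of the boundary of $[-\pi/2,\pi/2]\times[0,\pi]$ under this bijection is a closed curve of length at most $8\pi$. Along its image under $u_*$,

$$
\Big|\oint\alpha\Big|=\Big|\oint\sin u_1\,du_2\Big|=2\pi,\qquad\oint|du_2|=2\pi.
$$

By (31) and the triangle inequality, $|d\psi|\ge N|\alpha|-|du_2|$. Consequently,

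$$
2\pi(N-1)\le\oint|d\psi|\le8\pi\Gamma,
$$

which proves (a).

(b) Put $k=2\gamma_0/\pi$ and $a=\gamma/k^2$. Choose a smooth, bounded, radial function $\psi:\mathbb C\to[0,\infty)$ with $\psi(0)=0$ and $|\nabla\psi|\le1$. Take $\psi(a)$ so close to $a$ that

$$
(1+\gamma\psi(a))^2+1\ge(1+\gamma a)^2.
$$

With $q,r\in\mathbb C$, $w=(w_1,v)\in\mathbb R\times\mathbb C$ and $u\in\mathbb R$, consider

$$
\dot q=-2q+r+2v,\qquad\dot r=-q,\qquad y=w_1,\qquad z=(1+\gamma\psi(q))\,e^{iu}.
$$

Schedule on $\partial z/\partial q$, which lies in the matrix ball of radius $\gamma$, and on the bounded vector $\partial z/\partial u$. The transfer function from $v$ to $q$ is $2s/(s+1)^2$, with peak gain $1$. Hence $u_{\rm v}=0$ is a velocity design of level $\gamma$.

The map $q_*=0$, $r_*=-2v$, $u_*=\gamma_0w_1$ is a selection. Its output is $z_*=e^{i\gamma_0w_1}$, so its static gain is $\gamma_0$.

Apply the input $w=(0,ae^{it})$, for which $q=ae^{it}$, $r=iae^{it}$ is a solution. Whatever the controller does, $|z|=1+\gamma\psi(a)$. The equilibria for $w_*=(\pm1/k,0)$ have $z_*=\pm i$, and

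$$
\tfrac12\big(|z-i|^2+|z+i|^2\big)=|z|^2+1\ge(1+\gamma a)^2.
$$

For both equilibria, $|w-w_*|^2=a^2+k^{-2}$. Square the two instances of (7), average them, divide by $T$ and let $T\to\infty$. This gives

$$
\Gamma^2\ge\frac{(1+\gamma a)^2}{a^2+k^{-2}}=\gamma^2+k^2=\gamma^2+\frac4{\pi^2}\,\gamma_0^2.\qquad∎
$$
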